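# Minimum Energy per Bit and High-SNR Capacity of Relay Channels with Inter-symbol Interference, Colored Gaussian Noise and a Strong Source-Relay Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-node relay channel with finite inter-symbol interference (ISI) and independent colored Gaussian noises is considered at both ends of the SNR range. Its minimum energy per bit is determined exactly under an explicit condition on the links, and for all links when the relay has feedback from the destination. Its capacity is determined to within a gap that vanishes at high SNR, provided that the relay's two links have no spectral nulls, the relay hears the source better than the destination at every frequency, and a second explicit condition holds. In the absence of such nulls, every sufficiently strong source-relay link meets all of these conditions. The answers depend on the phases of the links and differ in general from those obtained by decomposing the channel into parallel sub-channels (OFDM). Under the first condition, OFDM needs at most 4/3 times the minimum energy, and this factor is attained. For a sufficiently strong source-relay link without nulls on either relay link, the high-SNR capacity has a closed form, and OFDM achieves it if and only if a certain rational function of the links has no pole in the unit disc.

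## I. Introduction

The study of relay channels began with van der Meulen [1], and its basic tools are due to Cover and El Gamal [2]: decode-and-forward (DF), compress-and-forward and the cut-set bound. Choudhuri and Mitra [3] evaluated these for Gaussian links with ISI and colored noise, a model motivated by underwater acoustics. Following the treatment of broadcast channels in [4], they replaced linear convolution by circular convolution and diagonalized the channel with the discrete Fourier transform (DFT). Their expressions involve only the magnitudes of the frequency responses, and led them to suggest that OFDM is optimal for relay channels.

The circular model lets the relay react only after a whole DFT block. An actual relay can react after one sample, and so can transmit coherently with the remainder of a signal whose beginning it has just heard. We find the optimal use of this ability at low and at high SNR.

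1. The minimum energy per bit is given by a quadratic optimization over a single pair of waveforms (Theorem 1). This holds under condition (4) below, and for every channel if the relay observes the destination's past outputs.
2. Under (4), OFDM costs at most a factor 4/3 in energy, and this is sharp. A finite-rank Hankel matrix decides whether the waveform problem improves on its OFDM counterpart (Theorem 2).
3. Suppose the relay's links have no spectral nulls, the relay hears the source strictly better than the destination at every frequency, and (7) holds. Then the high-SNR capacity is given by a max-min prediction problem (Theorem 3).
4. If in addition the source-relay link is sufficiently strong, that problem has a closed-form solution, with a necessary and sufficient condition for the optimality of OFDM (Theorem 4).

A two-tap example also shows that the frequency-domain cut-set bound of [3] does not hold for the original channel.

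Earlier work on relays with ISI includes multi-letter expressions [5] and the design of linear relay filters [8]. For memoryless Gaussian links, the minimum energy per bit was bounded in [6], [7]. El Gamal, Hassanpour and Mammen [9] showed that delaying the direct link can invalidate the classical cut-set bound. We borrow from [9], [10] the device of treating relay strategies as channel inputs. A relay that transmits as soon as it has decoded appears in [11], and pulse-position signaling is the classical way to attain minimum energy [12]. Relay converses beyond the cut-set bound are developed in [13]–[15]. Our Lemma 1 belongs to that line of work and uses the reverse hypercontractivity method of [14], [16]. The contribution here is the exact treatment of relay causality in the presence of memory.

Section II defines the channel models. Section III treats the minimum energy per bit, Section IV the high-SNR capacity, and Section V the optimal power allocation. Examples and conclusions follow in Sections VI and VII.

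## II. Channel Models

All signals are real. A filter is a function of the unit delay $w$, evaluated on $|w|=1$, and $\bar H(w)=H(1/w)$. It is *minimum phase* if it and its inverse are causal and stable. The symbol $\int$ denotes the average over the unit circle, and $\bar\lambda=1-\lambda$. Rates are in nats.

The *linear Gaussian relay channel* (LGRC) is
$$y_R=H_{SR}x_S+v_R,\qquad y_D=H_{SD}x_S+H_{RD}x_R+v_D .$$
The three filters are nonzero polynomials of degree at most $m$. The noises are independent, stationary, zero-mean and Gaussian. Their autocorrelations vanish beyond lag $m$, and their spectra $N_R,N_D$ are strictly positive. Write $N_q=|W_q|^2$ with $W_q$ minimum phase. Whitening is causal and causally invertible, so an equivalent model is
$$Y_R=Ax_S+Z_R,\qquad Y=Dx_S+Bx_R+Z, \tag{1}$$
where $A=H_{SR}/W_R$, $D=H_{SD}/W_D$, $B=H_{RD}/W_D$, and the noises are white with unit variance.

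A code of length $n$ has $M$ equiprobable messages, and its inputs vanish outside $1,\dots,n$. The relay symbol $x_R[k]$ is a function of $y_R[j]$, $j<k$. Our converses allow the receivers to use their infinite output sequences, while our codes use finitely many samples. The capacity under the constraints $E\|x_q\|^2\le nP_q$, $q\in\{S,R\}$, is $C(P_S,P_R)$. The *minimum energy per bit* $\mathcal E$ is the infimum of
$$\limsup \frac{E\left(\|x_S\|^2+\|x_R\|^2\right)}{\log_2 M}$$
over sequences of codes with $M\to\infty$ and vanishing error probability.

The *circular Gaussian relay channel* (CGRC) of [3] acts independently on blocks of length $\ell>2m$. Within a block the convolutions are circular and the noise covariances are circulant. The relay's input in a block depends only on earlier blocks. The DFT turns this channel into parallel memoryless relay channels, whose gains are the values of $A,D,B$ at the $\ell$-th roots of unity. We take this as the meaning of OFDM, with arbitrary joint processing across sub-carriers allowed. Let $\mathcal E^\circ$ be the infimum over $\ell$ of its minimum energy per bit, and $C^\circ$ the upper limit of its capacity per sample as $\ell\to\infty$.

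## III. Minimum Energy per Bit

### A. Achievable Energy and Converse

A *waveform* is a pair $x=(x_S,x_R)$ of square-summable sequences on $\mathbb Z$ with $x_R[k]=0$ for $k\le0$. Define
$$e_1(x)=\sum_{k\le0}(Ax_S)[k]^2,\qquad e_2(x)=\|Dx_S+Bx_R\|^2 .$$
These are the energy collected by the relay before it starts to transmit and the total energy collected by the destination. Let
$$\theta=\sup_{\|x\|=1}\min\{e_1(x),e_2(x)\},\qquad 
\theta_\lambda=\sup_{\|x\|=1}\left[\lambda e_1(x)+\bar\lambda e_2(x)\right], \tag{2}$$
for $0\le\lambda\le1$. Put $d=\max|D|$ and $\psi(\lambda)=1+2\lambda^{3/2}/(1-\sqrt\lambda)$, with $\psi(1)=\infty$.

**Theorem 1.** *For every LGRC, $\theta=\min_\lambda\theta_\lambda$ and*
$$\theta\le\frac{2\ln2}{\mathcal E}\le\min_\lambda\max\{\theta_\lambda,\ \psi(\lambda)d^2\}. \tag{3}$$
*In particular, $\mathcal E=2\ln 2/\theta$ if*
$$\theta\ge\psi(\lambda^*)d^2\quad\text{for some minimizer }\lambda^*\text{ of }\theta_\lambda. \tag{4}$$
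*If the relay also observes the destination's past outputs, then for every LGRC the minimum energy per bit is $2\ln2/\theta^f$, where $\theta^f$ is defined as $\theta$ with $\sum_{k\le0}(Dx_S)[k]^2$ added to $e_1$.*

The converse needs two lemmas. The first removes the direct link from the broadcast cut. For $0<\rho<1$, let
$$\lambda_0(\rho)=\left(\frac{1-\rho^2}{1+\rho^2}\right)^2 .$$

**Lemma 1.** *Let $X\in\mathbb R^n$ take finitely many values. Let $Y_1=A_1X+Z_1$ and $Y=DX+f+Z$, where $A_1,D$ are linear maps and $Z_1,Z$ are unit white Gaussian noises, independent of each other and of $X$. Let $f$ be a square-integrable function of $Y_1$ with values in a finite-dimensional space. If $\|Dx\|\le\rho\|A_1x\|$ for all $x$, then for $0\le\lambda\le\lambda_0(\rho)$,*
$$I(X;Y)\le\lambda I(X;Y_1)+\bar\lambda I(X,f;Y).$$

The proof is in Appendix A. The second lemma decomposes an arbitrary nonlinear code into orthogonal random waveforms.

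**Lemma 2.** *The input pair $x=(x_S,x_R)$ of any code can be written as $\Delta_0+\dots+\Delta_n+\Delta_\infty$ so that:*

1. *$E\|Lx\|^2=\sum_kE\|L\Delta_k\|^2$ for every bounded linear map $L$, the sum including $k=\infty$;*
2. *$w^{-k}\Delta_k$ is a waveform for $k\le n$, and $\Delta_\infty$ has only a source component;*
3. *$2I(x_S;Y_R)\le\sum_{k\le n}E\,e_1(w^{-k}\Delta_k)+E\|A\Delta_\infty\|^2$.*

*Proof.* Let $\mathcal F_k$ be generated by $Y_R[j]$, $j\le k$. Set
$$\Delta_0=E[x|\mathcal F_0],\qquad \Delta_k=E[x|\mathcal F_k]-E[x|\mathcal F_{k-1}],\qquad \Delta_\infty=x-E[x|\mathcal F_n].$$
These are martingale differences, which gives the first claim. The second holds because $x_R[j]$ is $\mathcal F_{j-1}$-measurable. For the third, the chain rule and the Gaussian maximum-entropy bound give
$$2I(x_S;Y_R)\le\sum_{j\ge1}E\operatorname{Var}\big((Ax_S)[j]\,\big|\,\mathcal F_{j-1}\big).$$
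By orthogonality, the $j$-th term is at most $\sum_{j\le k\le n}E(A\Delta_{k,S})[j]^2+E(A\Delta_\infty)[j]^2$, where $\Delta_{k,S}$ is the source component of $\Delta_k$. Now exchange the two sums. ∎

*Proof of Theorem 1.* By Brickman's theorem [17], two real quadratic forms map the unit sphere of $\mathbb R^N$, $N\ge3$, onto a convex set. Any two waveforms lie in a three-dimensional space of waveforms, so $\{(e_1(x),e_2(x)):\|x\|=1\}$ is convex. Separating it from the quadrant $(\theta,\infty)^2$ gives $\theta=\min_\lambda\theta_\lambda$.

*Achievability.* Fix $0<\theta'<\theta$ and a finitely supported unit waveform with $e_1,e_2>\theta'$. By truncating the whitened matched filter, choose a finite linear combination of $y_R[k]$, $k\le0$, whose noise has unit variance and whose response to the waveform exceeds $\sqrt{\theta'}$. Choose a similar statistic at the destination, with no restriction on time. Take $M$ time slots, spaced so widely that a waveform in one does not affect the statistics of another. Fix $\epsilon>0$ and put
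$$u^2=2(1+\epsilon)\ln M,\qquad t^2=2(1+2\epsilon)(\ln M)/\theta' .$$
The source sends $tx_S$ in the slot named by the message. The relay sends $tx_R$ in the first slot in which its statistic exceeds $u$. The destination declares the first slot in which its own statistic exceeds $u$. The error probability is at most
$$2Me^{-u^2/2}+2\Pr\{\mathcal N(0,1)>t\sqrt{\theta'}-u\},$$
which tends to zero. The energy is at most $t^2$. Hence $\mathcal E\le2\ln2/\theta$.

*Converse.* Fix $0<\lambda<1$; the case $\lambda=0$ follows by continuity. Put $\rho^2=(1-\sqrt\lambda)/(1+\sqrt\lambda)$, so that $\lambda_0(\rho)=\lambda$ and $\lambda/\rho^2+\bar\lambda=\psi(\lambda)$. Introduce an extra observation $Y_E=\Xi x_S+Z_E$, with independent unit white noise and
$$|\Xi|^2=\left(|D|^2/\rho^2-|A|^2\right)^+ .$$
Lemma 1 applies with $Y_1=(Y_R,Y_E)$ and $f=Bx_R$. We have
$$2I(x_S;Y_E|Y_R)\le E\|\Xi\Delta_\infty\|^2,\qquad 2I(x_S,f;Y)\le E\|Dx_S+Bx_R\|^2 .$$
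Lemma 2 therefore yields
$$2I(x_S;Y)\le\theta_\lambda\sum_{k\le n}E\|\Delta_k\|^2+\max\left[\lambda(|A|^2+|\Xi|^2)+\bar\lambda|D|^2\right]E\|\Delta_\infty\|^2 .$$
The last maximum is the larger of $\max(\lambda|A|^2+\bar\lambda|D|^2)$ and $\psi(\lambda)d^2$. The former is at most $\theta_\lambda$, as a long windowed sinusoid sent by the source in the distant past shows. Thus
$$2I(x_S;Y)\le\max\{\theta_\lambda,\psi(\lambda)d^2\}\,E\|x\|^2,$$
and Fano's inequality gives (3).

*Feedback.* The same code works with a relay statistic formed from both outputs. For the converse, put $Y'=Dx_S+Z$. Then $x_R[k]$ is a function of the past of $(Y_R,Y')$, and $I(x_S;Y)\le I(x_S;Y_R,Y')$. Lemma 2 applies to this pair of observations. The bound $2I(x_S;Y)\le E\|Dx_S+Bx_R\|^2$ remains valid, since $Z[k]$ is independent of the past and of the signal at time $k$. Weighting the two bounds by $\lambda$ and $\bar\lambda$, for any $\lambda\in[0,1]$, gives $2I(x_S;Y)\le\theta_\lambda^fE\|x\|^2$, where $\theta^f_\lambda$ is the counterpart of $\theta_\lambda$. Finally, $\min_\lambda\theta^f_\lambda=\theta^f$ as before. ∎

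Condition (4) covers two natural regimes. Let $a=\max|A|$ and $g^2=\max(|D|^2+|B|^2)$. Windowed sinusoids in the past, and beamformed ones in the future, show that
$$\theta_\lambda\ge\theta^\circ_\lambda:=\max\left\{\max\left(\lambda|A|^2+\bar\lambda|D|^2\right),\ \bar\lambda g^2\right\}. \tag{5}$$
Also $\theta\le\theta_0=g^2$.

- *Strong source-relay link.* By (5), $\lambda^*\le g^2/a^2$. So (4) holds if $a>g$ and $(1-g^2/a^2)g^2\ge\psi(g^2/a^2)d^2$. When $g>d$, this is true for all large $a$.
- *Weak relay-destination link.* Suppose $|D|/|A|=\rho<1$ at a frequency where $|D|=d$. Then $\theta_\lambda\ge(\bar\lambda+\lambda/\rho^2)d^2$. If $g^2-d^2\le\lambda_0(\rho)(\rho^{-2}-1)d^2$, it follows that $\lambda^*\le\lambda_0(\rho)$, and hence that (4) holds.

### B. Optimality of the Parallel Decomposition

Let $\theta^\circ=\min_\lambda\theta^\circ_\lambda$.

**Theorem 2.**

*(a) The bounds (3) hold for $\mathcal E^\circ$ with $\theta^\circ,\theta^\circ_\lambda$ in place of $\theta,\theta_\lambda$.*

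*(b) For every channel, $\theta^\circ\le\theta\le\frac43\theta^\circ$. Hence (4) implies $\mathcal E^\circ\le\frac43\mathcal E$, and equality can occur.*

*(c) For $t>\theta^\circ_\lambda$, let $p,q,r$ be the minimum-phase filters with*
$$|r|^2=t-\bar\lambda|D|^2,\qquad |p|^2=|r|^2-\lambda|A|^2,\qquad |q|^2=|r|^2-\bar\lambda|B|^2 ,$$
*and expand on the unit circle*
$$\bar\lambda\sqrt{\frac\lambda t}\ \frac{AB\bar D\,r}{pq\,\bar r}=\sum_k\phi_kw^k .$$
*Then $\theta_\lambda\le t$ if and only if the Hankel matrix $(\phi_{-i-j-1})_{i,j\ge0}$ has norm at most one. This matrix has rank at most $m$.*

*Proof.* (a) Repeat the converse with $\mathcal F_k$ generated by the first $k$ blocks. The relay component of $\Delta_k$ vanishes in blocks $1,\dots,k$, and $e_1$ counts only those blocks. The channel does not couple blocks, so the DFT bounds $\lambda e_1+\bar\lambda e_2$ by $\theta^\circ_\lambda$ times the energy. For achievability, use waveforms occupying two blocks, with the relay silent in the first. Their value in (2) is $\theta^\circ_\lambda$ with the maxima restricted to the DFT frequencies. This converges to $\theta^\circ_\lambda$ uniformly in $\lambda$.

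(b) The first inequality is (5). For the second, drop the constraint on $x_R$ and extend the sum in $e_1$ to all $k$. Then $\theta_\lambda$ is at most the maximum over frequency of the top eigenvalue of
$$\mathbf M=\begin{bmatrix}\lambda|A|^2+\bar\lambda|D|^2&\bar\lambda\bar DB\\ \bar\lambda D\bar B&\bar\lambda|B|^2\end{bmatrix}.$$
Scale so that $\theta^\circ_\lambda=1$, and let $u=\bar\lambda|B|^2\le1$. Then $\mathbf M_{11}\le1$ and $|\mathbf M_{12}|^2\le u(1-u)$. So $\frac43\mathbf I-\mathbf M$ has positive diagonal, and its determinant is at least
$$\tfrac13\left(\tfrac43-u\right)-u(1-u)=\left(u-\tfrac23\right)^2\ge0 .$$
Thus $\theta_\lambda\le\frac43\theta^\circ_\lambda$. Section VI-B gives the case of equality.

Part (c) is proved in Appendix B. ∎

When (4) and its circular counterpart both hold, as they do in the two regimes above, the energy loss of OFDM is exactly $\theta/\theta^\circ$. If $D$ is constant, the Hankel matrix vanishes and $\theta=\theta^\circ$, whatever the ISI on the other links.

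## IV. Limiting Capacity at High SNR

In this section and the next, $P_S,P_R>0$, and $H_{SR}$ and $H_{RD}$ have no zeros on the unit circle. Let $\mathcal P$ be the set of zero-mean jointly stationary Gaussian pairs $(X_S,X_R)$ with powers at most $P_S,P_R$. For such a pair, put $U=AX_S$ and $O=DX_S+BX_R$, and define
$$R_1=\tfrac12\ln\operatorname{Var}\big(U[0]\ \big|\ (U[k])_{k<0},\ (X_R[k])_{k\le0}\big),\qquad
R_2=\tfrac12\ln\operatorname{Var}\big(O[0]\ \big|\ (O[k])_{k<0}\big).$$
The DF rate in [3] corresponds to conditioning $R_1$ on the future of $X_R$ as well. Let
$$K=\sup_{\mathcal P}\min\{R_1,R_2\},\qquad K_\lambda=\sup_{\mathcal P}\left(\lambda R_1+\bar\lambda R_2\right), \tag{6}$$
where a term of weight zero is omitted. Here $K_0$ is the high-SNR constant when the relay is given the message. The constants of the two source links are $K_1=\frac12\int\ln(P_S|A|^2)$ and $K_d=\frac12\int\ln(P_S|D|^2)$.

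**Theorem 3.** *Let $H_{SR},H_{RD}$ have no zeros on the unit circle, and let $|D|\le\rho|A|$ there, with $\rho<1$. As $\gamma\to\infty$,*
$$K-o(1)\le C(\gamma P_S,\gamma P_R)-\tfrac12\ln\gamma\le\min_{0\le\lambda\le\lambda_0(\rho)}K_\lambda+o(1).$$
*The bounds coincide if*
$$K_0-K_d\le\lambda_0(\rho)\,(K_1-K_d). \tag{7}$$

*Proof.* The lower bound is proved in Appendix C. For the upper bound, take a code of length $n$ with powers $\gamma P_S,\gamma P_R$, and let $n'=n+\lceil\sqrt n\rceil$. The impulse responses in (1) decay exponentially, so outputs after time $n'$ contribute $o(1)$ to the mutual informations in Lemma 1.

Let $\hat x$ be the column of Fourier transforms of $x_S,x_R$. The spectral matrix $\Psi=E[\hat x\hat x^\dagger]/(n'\gamma)$ defines a member of $\mathcal P$. Fix polynomials $c_1,c_2,c_3$ with $c_1(0)=c_3(0)=1$. Let $V_1(\Psi)$ and $V_2(\Psi)$ be the variances of $c_1U-c_2X_R$ and of $c_3O$.

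The variable $(c_1Y_R-c_2x_R)[k]$ differs from $Y_R[k]$ by a function of the relay's past. The maximum-entropy bound, Jensen's inequality and the triangle inequality give
$$I(x_S;Y_R)\le n'\ln\left(\sqrt{\gamma V_1(\Psi)}+\|c_1\|\right)+o(1).$$
In the same way,
$$I(x_S,Bx_R;Y)\le n'\ln\left(\sqrt{\gamma V_2(\Psi)}+\|c_3\|\right)+o(1).$$
Insert these in Lemma 1 and apply Fano's inequality.

Viewed as a set of matrix spectral measures, $\mathcal P$ is weakly compact, and $V_1,V_2$ are continuous on it. Take a limit point of $\Psi$ along codes whose rates approach capacity. Then take a limit point $\Psi^*$ of these limits along a sequence $\gamma\to\infty$ attaining the upper limit. This gives
$$\limsup_{\gamma\to\infty}\left[C-\tfrac12\ln\gamma\right]\le\tfrac\lambda2\ln V_1(\Psi^*)+\tfrac{\bar\lambda}2\ln V_2(\Psi^*).$$
The point $\Psi^*$ does not depend on the polynomials. Their infimum turns the right side into $\lambda R_1+\bar\lambda R_2\le K_\lambda$.

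Each prediction variance is an infimum of linear functions of $\Psi$, so $R_1$ and $R_2$ are concave. Separation, as in Theorem 1, gives $K=\min_\lambda K_\lambda$. Pairs with an infinite $R_i$ cause no difficulty, since they can be mixed with white inputs. A white source and a silent relay show that $K_\lambda\ge\lambda K_1+\bar\lambda K_d$. Hence (7) implies $K_{\lambda_0}\ge K_0$. Since $K_\lambda$ is convex in $\lambda$, its minimum is then attained in $[0,\lambda_0]$. ∎

Condition (7) says that full cooperation closes at most a fraction $\lambda_0$ of the gap between the direct link and the source-relay link. It holds when $H_{SR}$ is multiplied by a large enough gain. For any $\rho<1$ it also holds when $P_R$ is small enough, because (9) below, with $c=P_R^{-1/2}$, shows that $K_0\to K_d$ as $P_R\to0$.

## V. Power Allocation

We now solve (6) for a strong source-relay link. Let $z_1,\dots,z_l$ be the poles in $|w|<1$, counted with multiplicity, of the rational function
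$$T=A\bar D/\bar B .$$
For $c>0$, put $\Omega_c=c|D|^2+|B|^2$ and $\Gamma_c=\exp\int\ln\Omega_c$. Define
$$\eta^\circ=\exp\int\ln\frac{|B|^2}{|A|^2},\qquad \eta=\eta^\circ\prod_{i=1}^l|z_i|^2,\qquad
K^*(\eta)=\inf_{c>0}\frac12\ln\frac{(P_S+cP_R)\,\Gamma_c}{c+\eta}.$$

**Theorem 4.** *Fix $P_S,P_R$ and a channel in which $H_{SR},H_{RD}$ have no zeros on the unit circle. Multiply $H_{SR}$ by a gain $\beta$. For every sufficiently large fixed $\beta$, as $\gamma\to\infty$,*
$$C(\gamma P_S,\gamma P_R)=\tfrac12\ln\gamma+K^*(\eta)+o(1),\qquad
C^\circ(\gamma P_S,\gamma P_R)=\tfrac12\ln\gamma+K^*(\eta^\circ)+o(1). \tag{8}$$
*For such $\beta$, the loss $C-C^\circ$ tends to zero if and only if $T$ has no pole in the unit disc.*

The upper bound comes from the following inequality.

**Lemma 3.** *For every stationary Gaussian pair and every $c>0$,*
$$\eta e^{2R_1}+ce^{2R_2}\le\left(EX_S^2+cEX_R^2\right)\Gamma_c. \tag{9}$$

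*Proof.* For complex numbers $x_S,x_R$,
$$|x_S|^2+c|x_R|^2=\frac{|\bar Bx_S-c\bar Dx_R|^2+c|Dx_S+Bx_R|^2}{\Omega_c}. \tag{10}$$
Let $\nu=U-cTX_R$, and let $S_\nu,S_O$ be the densities of the absolutely continuous parts of the spectra of $\nu,O$. By (10), $p_1+p_2\le EX_S^2+cEX_R^2$, where
$$p_1=\int\frac{|B|^2S_\nu}{|A|^2\Omega_c},\qquad p_2=\int\frac{cS_O}{\Omega_c}.$$
Jensen's inequality gives $\eta^\circ\exp\int\ln S_\nu\le p_1\Gamma_c$ and $c\exp\int\ln S_O\le p_2\Gamma_c$. By the Kolmogorov–Szegő formula, $\exp\int\ln S_O=e^{2R_2}$.

Let $\Theta=\prod_i(w-z_i)/(1-z_i^*w)$. This filter is all-pass, and $T_0=\Theta T$ is causal and stable. Consider $\Theta\nu=\Theta U-cT_0X_R$. Its past lies in the closed span of the variables conditioned on in $R_1$. Modulo that span, its value at time zero is $\Theta(0)U[0]$. Its prediction variance $\exp\int\ln S_\nu$ is therefore at least $e^{2R_1}\prod_i|z_i|^2$. Adding the two bounds proves (9). ∎

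Appendix D constructs inputs that attain this bound and completes the proof of Theorem 4. In its regime, abandoning OFDM is worth exactly as much as multiplying the amplitude of the source-relay link by $\prod_i|z_i|^{-1}$. If $T$ has a pole at the origin, then $\eta=0$, and the high-SNR capacity is the same as if the relay knew the message in advance.

## VI. Illustrative Examples

The noises in this section are white with unit variance.

### A. One echo on the direct link

Let $D=1+w$, and let $A,B$ be positive constants with $A^2=160/9$ and $B^2=32/3$. The first arrival on the direct link precedes anything the relay can forward. Take $x_S[k]=3^{-|k|}$, and $x_R[k]=2(x_S[k]+x_S[k-1])/B$ for $k\ge1$. Then $\|x\|^2=2$ and $e_1=e_2=20$, so $\theta\ge10$.

Substitution shows that $x$ is a positive eigenvector, with eigenvalue $10$, of the form $\frac38e_1+\frac58e_2$. The form has nonnegative coefficients, so Schur's test gives $\theta_{3/8}=10=\theta$. From (5), $\theta^\circ=55/6$, also attained at $\lambda=3/8$. Since $\psi(3/8)d^2<8.75$, both energies are determined:
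$$\mathcal E=\frac{\ln2}{5},\qquad \mathcal E^\circ=\frac{12}{11}\,\mathcal E .$$

Now linearize the two cuts of [3, Theorem 4] and weight them by $24/73$ and $49/73$. That bound allows at most $1078/219<5$ nats per unit energy. Repeating our code with guard intervals and an outer code gives positive rates at nearly $5$ nats per unit energy. So the bound does not hold for the LGRC.

### B. The worst case for OFDM

Let $A=2$, $B=\sqrt2$ and $D=w$, a relay-without-delay channel in the sense of [9]. Then $\theta^\circ=2$, attained at $\lambda=1/3$, and $\psi(1/3)<2$. The waveform whose only nonzero entries are $x_S[0]=\sqrt{2/3}$ and $x_R[1]=\sqrt{1/3}$ has $e_1=e_2=8/3$. As $\theta_{1/3}\le\frac43\theta^\circ_{1/3}=8/3$, it is optimal and (4) holds. Hence $\mathcal E^\circ=\frac43\mathcal E$, a loss of 1.25 dB.

### C. Equal magnitudes and different capacities

Let $D=1$ and $A=\beta$, with $\beta$ large. The links $B=1+w/2$ and $B=1/2+w$ have the same magnitude response, and $\eta^\circ=\beta^{-2}$ for both. For the second, $T=2\beta w/(w+2)$, so OFDM is optimal at high SNR. For the first, $T=2\beta w/(2w+1)$, so $\eta=\eta^\circ/4$. The first channel therefore has the high-SNR capacity that the second would have with a source-relay link 6 dB stronger.

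## VII. Conclusions

We have determined the minimum energy per bit of the relay channel with ISI and colored Gaussian noise under condition (4), and its high-SNR capacity under the hypotheses of Theorem 3, including (7). In both cases the optimal relay may act within the memory of the channel. The loss from forbidding this, as the parallel decomposition does, has been found exactly for sufficiently strong source-relay links when the relay's links have no nulls. We have not determined the capacity at intermediate SNR. Outside the stated conditions, and without feedback, our results are only bounds.

## Appendix A: Proof of Lemma 1

Project the outputs onto finite-dimensional spaces containing the signals. With $S=A_1X$, we may then write $Y_1=S+Z_1$ and $Y=LS+f+Z$, where $\|L\|\le\rho$. The discarded part of $Z_1$ acts as private randomness, so $S\to Y_1\to f$ is a Markov chain. Put $\delta=I(f;Y|S)$ and
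$$\kappa=\frac{4\rho^2}{(1-\rho^2)^2}=\frac1{\lambda_0}-1 .$$
Since $I(S,f;Y)=I(S;Y)+\delta$ and $\lambda\kappa\le\bar\lambda$, it suffices to show
$$I(S;Y)\le I(S;Y_1)+\kappa\delta. \tag{11}$$

Let $t=(1+\rho^2)/2$ and $\tau^2=\rho^2/t<1$. Split $Z=Z'+Z''$ into independent parts of variances $1-t$ and $t$, and put $J=f+Z'$. The channel $LS+Z''$ is a degraded version of $Y_\tau=\tau S+Z_2$, where $Z_2$ is a new standard Gaussian vector. Therefore
$$I(S;Y)\le I(S;J)+I(S;Y_\tau|J). \tag{12}$$

Let $\mu_0$ be the standard Gaussian measure, and let $(\mathsf T q)(y)=E\,q(\tau y+\sqrt{1-\tau^2}\,Z_2)$. Put $p=1-\tau^2$. Borell's reverse hypercontractive inequality [18] (see [14, Lemma 2]) states that, for $q\ge0$,
$$\int\ln(\mathsf Tq)\,d\mu_0\ge\frac1p\ln\int q^p\,d\mu_0 .$$

Fix $S=s$ and $J=j$. Let $q\mu_0$ be the law of $Y_1-s$ given $J=j$ alone, and let $\mu$ be its law given both $S=s$ and $J=j$. Let $Q_j$ be the law of $\tau Y_1+\sqrt{1-\tau^2}Z_2$ given $J=j$. Translated by $-\tau s$, it is $(\mathsf Tq)\mu_0$. Writing $\mathrm{KL}$ for relative entropy,
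$$\begin{aligned}
\mathrm{KL}\big(\mathcal N(\tau s,I)\,\|\,Q_j\big)&\overset{(a)}\le-\frac1p\ln\int q^p\,d\mu_0
\overset{(b)}\le-\int\ln q\,d\mu+\frac1p\mathrm{KL}(\mu\|\mu_0)\\
&=\mathrm{KL}(\mu\|q\mu_0)+\frac{\tau^2}{1-\tau^2}\mathrm{KL}(\mu\|\mu_0),
\end{aligned}$$
where (a) is Borell's inequality and (b) is the variational formula for relative entropy. Since $Q_j$ does not depend on $s$, averaging gives
$$I(S;Y_\tau|J)\le I(S;Y_1|J)+\frac{\tau^2}{1-\tau^2}I(Y_1;J|S). \tag{13}$$

The Markov property gives $I(S;J)+I(S;Y_1|J)=I(S;Y_1)$. Mutual information across a Gaussian channel is concave in the SNR [19] and vanishes at zero, so
$$I(Y_1;J|S)\le I(f;J|S)\le\delta/(1-t).$$
Finally, $\tau^2/[(1-\tau^2)(1-t)]=\kappa$. Thus (12) and (13) yield (11). ∎

## Appendix B: Proof of Theorem 2(c)

The three spectra are strictly positive because $t>\theta_\lambda^\circ$. Completing the square gives
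$$t\|x\|^2-\bar\lambda e_2(x)=\|u\|^2+\|v\|^2,\qquad u=rx_S-\frac{\bar\lambda\bar DB}{\bar r}x_R,\qquad v=\sqrt t\,\frac qr\,x_R .$$
Since $q/r$ is minimum phase, $(u,v)$ ranges over all waveforms as $x$ does. Moreover,
$$Ax_S=\frac Ar\,u+\Phi v,\qquad \Phi=\frac{\bar\lambda AB\bar D}{\sqrt t\,q\bar r}.$$
Let $P_-$ and $P_+$ be the projections onto times $k\le0$ and $k\ge1$, and put $\mathsf H=P_-\Phi P_+$. Then $\theta_\lambda\le t$ says that $(u,v)\mapsto\sqrt\lambda\,[P_-(A/r)u+\mathsf Hv]$ is a contraction. Passing to the adjoint, this is equivalent to
$$\lambda\mathsf H\mathsf H^*\preceq P_-\left(1-\lambda|A/r|^2\right)P_-=P_-|p/r|^2P_- .$$
Every causal filter $h$ satisfies $P_-h=P_-hP_-$. So the right side is $\mathsf L\mathsf L^*$ with $\mathsf L=P_-(p/r)P_-$, whose inverse on the range of $P_-$ is $P_-(r/p)P_-$. The condition becomes $\|\sqrt\lambda\,P_-(r/p)\Phi P_+\|\le1$, which is the stated test.

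The filter $r_0=rW_D$ is the minimum-phase factor of $tN_D-\bar\lambda|H_{SD}|^2$, so it is a polynomial of degree at most $m$. The only factor of the symbol that can have poles in the disc is
$$\bar D/\bar r=(w^m\bar H_{SD})/(w^m\bar r_0),$$
and it has at most $m$ of them. By Kronecker's theorem, the rank of the Hankel matrix equals the number of poles of its symbol in the disc. ∎

## Appendix C: Achievability in Theorem 3

The relay will reproduce a stationary input causally from its noisy observations. It rounds the result so that almost none of its noise reaches the destination.

*Inputs.* Fix a pair in $\mathcal P$ with $R_1,R_2$ finite. Scale it by $\sqrt{1-2\epsilon}$ and add to $X_S$ an independent white Gaussian process $\xi_S$ of power $\epsilon P_S$. This lowers each $R_i$ by at most $-\frac12\ln(1-2\epsilon)$. We keep the names $X_S,X_R,R_i$ for the modified pair.

In this appendix we use the unwhitened signals $U=H_{SR}X_S$ and $O=H_{SD}X_S+H_{RD}X_R$. The entropies of their innovations, conditioned as in Section IV, are $R_1+h_R$ and $R_2+h_D$, where $h_q=\frac12\int\ln(2\pi eN_q)$ is the noise entropy rate.

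*Frames.* A frame has positions $1-m,\dots,N$, with $N>m$. Apply Gram–Schmidt to $X_R[1],U[1],\dots,X_R[N],U[N]$ in this order. Let $V_k$ be the innovation of $X_R[k]$, and $V=(V_1,\dots,V_N)$. There are linear maps $L_k$ with
$$X_R[k]=L_k(U[1],\dots,U[k-1],V).$$
All the innovations are independent, so
$$h(U[1],\dots,U[N]\mid V)\ge N(R_1+h_R). \tag{14}$$

The source sends $\sqrt\gamma X_S$ throughout the frame. For $1\le k\le N$, the relay evaluates $L_k$ with $y_R/\sqrt\gamma$ in place of $U$ and rounds it to the nearest multiple of a step $s>0$. Call the result $Q[k]$, and set $Q[k]=0$ for $k\le0$. The relay sends $\sqrt\gamma(Q+\xi_R)$, where $\xi_R$ is independent, white and Gaussian, of power $\epsilon P_R$.

Thus $Q$ is the rounding of $X_R+\zeta/\sqrt\gamma$, where the law of the Gaussian vector $\zeta$ does not depend on $\gamma$. Almost surely, no coordinate of $X_R$ lies on a rounding boundary. Hence the lattice-valued difference between $Q$ and the rounding of $X_R$ tends to zero in mean square as $\gamma\to\infty$, and its entropy tends to zero too. Since $(X_S,V)$ determines $X_R$,
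$$H(Q\mid X_S,V)\to0. \tag{15}$$

*Coding.* Send $J$ independent frames back to back, occupying $L=J(N+m)$ samples, followed by $m$ silent samples. The decoders keep the last $L-m$ active samples. This defines one use of a memoryless relay channel. Its source input $\mathbf X$ consists of the source frames, and its relay input $\mathbf V$ consists of all the variables $V,\xi_R$. The DF theorem [2] achieves
$$\frac1{L+m}\min\{I(\mathbf X;y_R|\mathbf V),\ I(\mathbf X,\mathbf V;y_D)\}. \tag{16}$$
For small $s$ and large $\gamma$, both mean powers are strictly below their limits. A node can therefore fall silent before exceeding its budget, an event of vanishing probability.

*The first term.* Up to the factor $\sqrt\gamma$, the noiseless relay signal equals $U$ on positions $1,\dots,N$ of every frame, and (14) applies to these positions. At most $Jm$ positions remain. To bound their entropy given the others, condition further on all of $X_S-\xi_S$ and $X_R$. What remains random is a segment of the stationary process $H_{SR}\xi_S$. Its covariance matrix, and every Schur complement of it, is at least $\epsilon P_S\min|H_{SR}|^2$ times the identity.

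So each remaining position contributes at least $-b$, for a constant $b\ge0$ independent of $J,N,\gamma,s$. Adding independent noise does not reduce entropy. Consequently
$$\liminf_{J\to\infty}\frac{I(\mathbf X;y_R|\mathbf V)}{L+m}\ge\frac12\ln\gamma+\frac{N(R_1+h_R)-bm}{N+m}-h_R .$$

*The second term.* On positions $m+1,\dots,N$ of a frame, the normalized noiseless destination signal is $O'+G$, where $O'=H_{SD}X_S+H_{RD}Q$ and $G=H_{RD}\xi_R$. These vectors are independent across frames. The remaining positions, at most $2Jm$ of them, are treated as above using $\xi_R$, after enlarging $b$. Also,
$$h(y_D|\mathbf X,\mathbf V)\le h(v_D)+JH(Q|X_S,V).$$
Hence
$$\liminf_{J\to\infty}\frac{I(\mathbf X,\mathbf V;y_D)}{L+m}\ge\frac12\ln\gamma+\frac{h(O'+G)-2bm-H(Q|X_S,V)}{N+m}-h_D .$$

The vector $G$ is nondegenerate Gaussian and independent of $O'$, so $h(O'+G)=h(G)+I(O';O'+G)$. As $\gamma\to\infty$ and then $s\to0$, $O'$ tends to $O$ in mean square on these positions. Lower semicontinuity of mutual information gives
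$$\liminf h(O'+G)\ge h(O+G)\ge(N-m)(R_2+h_D).$$
Insert these bounds and (15) in (16). Letting $\gamma\to\infty$, $s\to0$, $N\to\infty$ and $\epsilon\to0$, in this order, proves the lower bound. ∎

## Appendix D: Proof of Theorem 4

Both $\eta$ and $\eta^\circ$ are $O(\beta^{-2})$. The expression defining $K^*$ is large when $c$ is large or $c+\eta$ is small. So for large $\beta$ its infimum is attained at some $c$ in a fixed compact subinterval of $(0,\infty)$. Fix this $c$, and put $k=e^{2K^*(\eta)}$ and $\lambda=\eta/(c+\eta)$.

*Upper bound for the LGRC.* By (9) and the arithmetic-geometric mean inequality, $K_\lambda\le K^*(\eta)$. As $\beta\to\infty$, we have $\lambda\to0$ and $\max|D/A|\to0$. Theorem 3 therefore gives the upper bound.

*Optimal inputs.* Let $e$ be unit white Gaussian noise and $V$ an independent stationary Gaussian process. For causal stable filters $F,G$ with $G(0)=0$, set
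$$X_S=\frac FA\,e+c\bar DV,\qquad X_R=Ge+\bar BV. \tag{17}$$
Conditioning on the past of $e$ and on all of $V$ shows that $e^{2R_1}\ge F(0)^2$. Also,
$$\nu=(F-cTG)e,\qquad O=(DF/A+BG)e+\Omega_cV .$$
We shall arrange that $F(0)^2\ge k$ and
$$S_\nu=\frac{\eta k|A|^2\Omega_c}{|B|^2\Gamma_c},\qquad S_O=\frac{k\,\Omega_c}{\Gamma_c}. \tag{18}$$
The spectrum of $V$ can be chosen to produce this $S_O$ whenever
$$|DF/A+BG|^2\le k\,\Omega_c/\Gamma_c. \tag{19}$$
The right side of (19) is bounded away from zero, uniformly for large $\beta$. Recall $\Theta$ and $T_0$ from the proof of Lemma 3, and note that $T_0(z_i)\ne0$.

Suppose first that $\eta>0$, so that no $z_i$ is zero. Let $\varphi$ be the minimum-phase factor of $S_\nu$ in (18). Then $\varphi(0)^2=k\,\Theta(0)^2$. By Hermite interpolation, there is a real polynomial $G$ of degree at most $l$, with $G(0)=0$, such that $\varphi+cT_0G$ vanishes at the $z_i$ with their multiplicities. Put
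$$F=(\varphi+cT_0G)/\Theta .$$
This filter is causal and stable, $F(0)^2=k$, and $F-cTG=\varphi/\Theta$ has the required magnitude. As $\beta$ grows, $\varphi$ stays bounded while $T_0$ and $A$ are proportional to $\beta$. Hence $G$ and $F/A$ are $O(1/\beta)$ on the circle, and (19) holds.

Suppose next that $\eta=0$, so that $\Theta(0)=0$ and $T_0(0)\ne0$. Here $c$ and $k$ can be taken independent of $\beta$. Put $G=\epsilon\Theta$ and $F=c\epsilon T_0$, which gives $\nu=0$. The filter $DF/A+BG=\epsilon\Theta\Omega_c/\bar B$ does not depend on $\beta$, so (19) holds for a small fixed $\epsilon$. Since $F(0)$ is proportional to $\beta$, we have $F(0)^2\ge k$ for large $\beta$.

*Power constraints.* In both cases $R_1,R_2\ge K^*(\eta)$. Let $P_S',P_R'$ be the powers of (17). By (10) and (18),
$$P_S'+cP_R'=(c+\eta)k/\Gamma_c=P_S+cP_R .$$
For every $c'>0$, the differentiable function $(c'+\eta)k/\Gamma_{c'}$ is at most $P_S'+c'P_R'$ by (9). It is at most $P_S+c'P_R$ by the definition of $k$. Both lines touch it at $c'=c$, so they coincide. Thus (17) belongs to $\mathcal P$ and $K\ge K^*(\eta)$. This proves the first formula in (8).

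*The CGRC.* Now choose $c,k,\lambda$ for $\eta^\circ$. Let $I_1,I_2$ be the two mutual informations on the right side of Lemma 1, per sample. The relay knows its input for a block before that block begins, so it can subtract $cTx_R$ from its observation on every sub-carrier. The maximum-entropy bound then limits $I_1$ and $I_2$ by the averages, over blocks and sub-carriers, of
$$\tfrac12\ln\left(1+E|Ax_S-cTx_R|^2\right)\quad\text{and}\quad\tfrac12\ln\left(1+E|Dx_S+Bx_R|^2\right).$$
Applying (10) and Jensen's inequality as in Lemma 3 gives, in the limit $\ell\to\infty$,
$$\eta^\circ e^{2I_1}+ce^{2I_2}\le\big(\gamma(P_S+cP_R)+O(1)\big)\Gamma_c .$$
The arithmetic-geometric mean inequality and Lemma 1 give the upper bound in (8).

For the lower bound, use (17) and (18) with $\eta^\circ$ in place of $\eta$, taking $G=0$ and $F=\varphi$. Then $\exp\int\ln|F|^2=k$, and (19) holds for large $\beta$. For every $c'$, the spectrum of $U-c'TX_R$ is at least $|F|^2$. The Jensen step of Lemma 3 therefore gives
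$$(c'+\eta^\circ)k\le(P_S'+c'P_R')\Gamma_{c'},$$
and the powers are $P_S,P_R$ as before. With these spectra scaled by $\gamma$, DF on the parallel channels [2], [3] achieves
$$\min\left\{\tfrac12\int\ln(1+\gamma|F|^2),\ \tfrac12\int\ln(1+\gamma S_O)\right\}\ge\tfrac12\ln\gamma+K^*(\eta^\circ).$$

Finally, the infima are attained, so $\eta<\eta^\circ$ implies $K^*(\eta)>K^*(\eta^\circ)$. We have $\eta=\eta^\circ$ exactly when $T$ has no pole in the disc. ∎
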